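# What Cannot Be Tamed: Arbitrary Spectral Basins from Piecewise Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyss's Semantic Characterization Theorem asserts that the leading eigenfunctions of a continuous state machine cut its state space into basins definable in an o-minimal structure. We test this claim on a very tame class of machines: those whose transition density is symmetric, strictly positive, $C^k$, and polynomial on each of finitely many polyhedra. On $[0,1]^d$ with $d\ge2$, every pair of disjoint nonempty open sets is the pair of sign sets of the second eigenfunction of such a machine. If one set has volume above $1/2$, the pair also occurs as the strict spectral basins in Wyss's sense. The rest of the spectrum can be arbitrarily small. With rational coefficients, the sign sets are exactly the effectively open pairs. Thus the tameness claim fails, even up to null sets, and no rate of approximate tameness can replace it.

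## 1. Introduction

A mixing Markov chain forgets the fine detail of its initial state. It is natural to hope that the few slow modes it retains have simple geometry. Wyss [1] models a language model as a *continuous state machine* (CSM) and states this hope as the Semantic Characterization Theorem (SCT). According to the SCT, the regions where each leading eigenfunction dominates have null boundaries and are definable in an o-minimal structure. How simple must these regions really be?

The question needs a restriction on the kernel. Any smooth mean-zero $\phi$ is an eigenfunction of the density $1+c\,\phi(x)\phi(y)$, but this density is as wild as $\phi$. The substantial claim is that a *definable* machine has definable eigenfunctions [1, Lemma 3.9]. The argument given there treats a limit of definable iterates as definable.

We show that this limit can produce arbitrary open sets. We work with piecewise polynomial kernels, for which every finite iterate really is semialgebraic. Our main result, the Basin Universality Theorem, prescribes the basins of such a kernel exactly, on the whole state space and without extra dimensions. It identifies all the sign partitions that occur, for real and for rational coefficients.

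The proof must overcome two obstacles. The first is that a continuous kernel blurs at every step, which ordinarily destroys a stored computation. We store data in functions with many vanishing moments, which can be integrated repeatedly without spreading, and we give a program that replenishes these moments as it spends them. The second is that a symmetric kernel also sends information backward. We cancel this feedback exactly, without leaving the piecewise polynomial class.

Section 2 defines the machines. Section 3 proves the theorem and derives the lower bounds. Section 4 examines its hypotheses, Section 5 reviews related work, and Section 6 discusses what remains of the SCT.

## 2. Preliminaries

### 2.1 Spline Machines

Throughout, $M=[0,1]^d$ carries Lebesgue measure $|\cdot|$, and "open" means open in $M$. We fix an integer $k\ge1$ and a number $\varepsilon\in(0,1)$. We identify a kernel with its integral operator, write $u\otimes v$ for the kernel $u(x)v(y)$, and write $\|\cdot\|$ for the $L^2$ norm. An open set is *effectively open* if it is the union of a computably enumerable family of rational open boxes, intersected with $M$.

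**Definition 2.1 (Spline).** A *spline* is a finite sum $\sum_j\pi_j\mathbf 1_{A_j}$, where each $\pi_j$ is a polynomial and each $A_j$ is given by finitely many strict or weak linear inequalities. It is *rational* if all the coefficients are rational.

**Lemma 2.2 (Closure).** *Splines are closed under sums, products, affine substitutions, and integration of one variable over $[0,1]$. On rational data these operations are computable and give rational splines.*

*Proof.* Only integration needs an argument. The fibre of $A_j\cap\{0\le t\le1\}$ in the variable $t$ is an interval, whose ends are a maximum and a minimum of affine functions of the other variables. Partition the other variables according to the order of these functions and the constraints not involving $t$. On each part, the integral is zero or a difference of two values of a polynomial antiderivative. ∎

A *cutoff* is a rational $C^k$ spline with values in $[0,1]$. Given a compact subset of an open set $W$, some cutoff equals $1$ on that subset and is supported in $W$. Indeed, take $1-\prod_j(1-\rho_j)$ for finitely many products $\rho_j$ of one-variable cutoffs.

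**Definition 2.3 (Spline machine).** A *spline machine* is a symmetric, strictly positive $C^k$ spline $p$ on $M\times M$ with $\int p(x,y)\,dy=1$. Its transfer operator $P$ is compact and self-adjoint, with eigenvalues $1=\lambda_1>|\lambda_2|\ge\cdots$. It has *type* $(\lambda,\varepsilon)$ if
$$\lambda_2=\lambda>0\qquad\text{and}\qquad|\lambda_j|\le\varepsilon\lambda\quad(j\ge3).$$

For such a machine $\phi_1=1$, and the normalized real eigenfunction $\phi_2$ is continuous and unique up to sign. When $\lambda$ is near $1$ and $\varepsilon$ is small, this is the spectral collapse of [1] at rank two.

**Definition 2.4 (Basins).** The *strict spectral basins* and the *sign basins* are
$$\mathcal B_1^\circ=\{|\phi_2|<|\phi_1|\},\qquad \mathcal B_2^\circ=\{|\phi_2|>|\phi_1|\},\qquad \mathcal S_\pm=\{\pm\phi_2>0\}.$$
We choose the sign of $\phi_2$ freely.

The basins $\mathcal B_i$ of [1] are defined by $\arg\max_j|\phi_j|$. However ties are broken, $\mathcal B_2^\circ\subseteq\mathcal B_2\subseteq M\setminus\mathcal B_1^\circ$. Sign basins are the usual choice in the study of almost invariant sets [2].

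### 2.2 Assumptions

The hypotheses (A1)–(A5) of [1] ask for a compact state space, a $C^1$ Lipschitz transition map, an ergodic absolutely continuous stationary law, and a compact transfer operator. The appendices of [1] add a Doeblin minorization and a continuous definable density. Appendix A below proves the following.

**Lemma 2.5 (Realization).** *Every spline machine is the Markov kernel of a CSM with $d+1$ tokens and a semialgebraic $C^k$ transition map. This CSM satisfies all of the hypotheses just listed.*

## 3. The Basin Universality Theorem

**Theorem 3.1 (Basin Universality).** *Let $d\ge2$, let $U,V\subset M$ be disjoint nonempty open sets, and put $Z=M\setminus(U\cup V)$.*

**(i) (Sign basins)** *For every $0<\lambda<1-|Z|$, some spline machine of type $(\lambda,\varepsilon)$ has $\mathcal S_+=U$ and $\mathcal S_-=V$.*

**(ii) (Spectral basins)** *Suppose $|V|>1/2$. For every $0<\lambda<|U|/(|U|+2|Z|)$, some spline machine of type $(\lambda,\varepsilon)$ has $\mathcal B_2^\circ=U$ and $\mathcal B_1^\circ=V$.*

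**(iii) (Rational machines)** *For rational $\lambda$, the machine in (i) can be chosen rational if and only if $U$ and $V$ are effectively open.*

**(iv) (One parameter suffices)** *Let $C_+,C_-\subset M$ be disjoint closed rational cubes. There are $\lambda>0$ and a single rational spline $p(\theta,x,y)$, $\theta\in[0,1]$, whose slices $p(\theta,\cdot,\cdot)$ are spline machines of type $(\lambda,\varepsilon)$, such that every disjoint open pair $U\supset C_+$, $V\supset C_-$ is the pair of sign basins of some slice.*

*Proof strategy.* Section 3.1 implements stack operations by spline kernels. Section 3.2 builds from them a kernel $K$ whose iterates place positive bumps throughout one open set and negative bumps throughout another. Section 3.3 turns the Neumann series of $K$ into the second eigenfunction of a spline machine. The computation takes place in a small cube inside $U$, where a constant background hides it.

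### 3.1 Stacks under a Smoothing Operator

Put $N=k+2$ and $Jg(t)=\int_{-\infty}^tg$. For $n\ge N$, the kernel $(t-t')_+^{n-1}/(n-1)!$ of $J^n$ is a rational $C^k$ spline.

**Definition 3.2 (Profiles and fuel).** Let $F\ge0$ be an integer. A *profile with fuel $F$* is a continuous $g:\mathbb R\to\mathbb R$, vanishing outside $[0,1]$, such that $J^{NF}g$ is nonnegative, is not identically zero, and also vanishes outside $[0,1]$. The profile is *wide* if $J^{NF}g>0$ on $[1/6,5/6]$.

Wide profiles that are rational $C^k$ splines exist for every $F$: differentiate $(t(1-t))_+^{NF+k+1}$ exactly $NF$ times.

For a binary word $w$, let $0.w$ be the corresponding binary fraction, and put
$$\alpha_w(t)=0.w+2^{-|w|}t,\qquad g_w=g\circ\alpha_w^{-1}.$$
Then $\alpha_{uw}=\alpha_u\circ\alpha_w$. We regard $g_w$ as a stack holding $w$, with its top at the left.

Fix $\ell\ge3$. A *letter* is a binary word of length $\ell$ ending in $0$. Its next-to-last bit is its *oracle bit*. An oracle $\omega=(\omega_1,\omega_2,\dots)$, with $\omega_j\in\{0,1\}$, is encoded by
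$$\theta(\omega)=\sum_{j\ge1}\omega_j2^{1-\ell j}.$$

We use three kinds of operation on a stack with content $w$ and fuel $F$.

- A **move** is given by binary words $u,v$ and an integer cost $c\ge1$. It is legal if $w=uw'$ and $F\ge c$, and its result is $(vw',F-c)$. It is *blocked* if $u$ is a letter and $w$ begins with a different letter.
- A **refuelling** is given by a word $v$ and an integer $m\ge1$. It is legal if $w$ is empty, and its result is $(v,F+m)$.
- A **query** is legal if $F\ge1$ and $w=w'0$, where $w'$ is a string of letters with all oracle bits zero. Its result is $(\tilde w,F-1)$, where $\tilde w$ is $w'$ with the oracle bit of its $j$th letter set to $\omega_j$.

**Lemma 3.3 (Exact stack operations).** *Each operation has an integral operator whose kernel $R(\theta,t,t')$ is a rational $C^k$ spline vanishing for $t'\notin[-1,2]$, with the following properties at $\theta=\theta(\omega)$. Let $g$ be a profile with fuel $F$.*

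1. *If the operation is legal on $(w,F)$ with result $(\tilde w,\tilde F)$, then $Rg_w=\tilde g_{\tilde w}$ for a profile $\tilde g$ with fuel $\tilde F$.*
2. *If it is a blocked move, then $Rg_w=0$.*
3. *Legal moves preserve wideness, and legal refuellings always produce a wide profile.*

*Proof.* Let $\zeta$ be a cutoff equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$. Each operator below multiplies by $\zeta$, makes affine substitutions, and integrates at least $N$ times. Its kernel therefore has the required form.

**Step 1: Moves.** Put
$$RG=\big[J^{Nc}\big(\zeta\cdot(G\circ\alpha_u)\big)\big]\circ\alpha_v^{-1}.$$
If $G=g_{uw'}$, then $\zeta\cdot(G\circ\alpha_u)=g_{w'}$, so $RG=2^{-Nc|w'|}(J^{Nc}g)_{vw'}$. When $c\le F$, the function $J^{Nc}g$ is a derivative of $J^{NF}g$, and hence vanishes outside $[0,1]$. It is a profile with fuel $F-c$, and it is wide if $g$ is.

Distinct letters, read as integers, differ by at least $2$. So for a blocked move $G\circ\alpha_u$ vanishes on $(-1,2)$, and $RG=0$.

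**Step 2: Refuelling.** Let $\nu=N(m+1)\ge6$, and put
$$Dg(t)=\sum_{j=0}^{\nu}(-1)^j\binom{\nu}{j}g\big((\nu+1)t-j\big),\qquad RG=[J^ND(\zeta G)]\circ\alpha_v^{-1}.$$
Taking a unit difference and then applying $J$ is convolution with $\mathbf 1_{[0,1]}$. With $\beta=J^{NF}g$, this gives
$$J^{N(F+m)}(J^NDg)(t)=(\nu+1)^{-NF-\nu}\,\big(\beta*\mathbf 1_{[0,1]}^{*\nu}\big)\big((\nu+1)t\big).$$
The convolution is nonnegative, vanishes outside $[0,\nu+1]$, and is positive on $[1,\nu]$. Thus $J^NDg$ is a wide profile with fuel $F+m$.

**Step 3: Queries.** Put $RG=J^N[(\zeta G)(\cdot-\theta)]$. Suppose $w'$ has $n$ letters. Adding the first $n$ terms of $\theta(\omega)$ to $0.w'$ fills the oracle bits without carries. Therefore
$$0.w'+\theta=0.\tilde w+2^{-\ell n}\tau,\qquad 0\le\tau\le\frac{2}{2^\ell-1}<\frac12.$$
It follows that $g_{w'0}(\cdot-\theta)=\hat g_{\tilde w}$, where $\hat g(t)=g(2(t-\tau))$. The function $\hat g$ is a profile with fuel $F$. Applying $J^N$ lowers the fuel by one, as in Step 1. ∎

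**Interpretation.** Smoothness of the kernel costs fuel at every step, but it costs no information. A stack can be refuelled only while it is empty, so a second stack must hold the data meanwhile. This is where $d\ge2$ enters.

### 3.2 A Program That Supplies Its Own Fuel

A *stack program* has $d$ stacks, finitely many control states, an initial configuration, and finitely many instructions. An instruction consists of a source state, a target state, and one operation for each stack. In a given configuration, all instructions with the current source state fire, except those containing a blocked move. The computation is thus a tree. The program is *sound* if every instruction that ever fires consists of legal operations.

An *address* is a tuple $\gamma=(e,w_1,\dots,w_d)$, with $e\in\{0,1\}^d$ and binary words $w_i$. Put $\kappa_e(t)=(3t_i-1-e_i)_{i\le d}$ and
$$\operatorname{Box}\gamma=M\cap\kappa_e\Big(\prod_i\alpha_{w_i}[0,1]\Big),\qquad \operatorname{Core}\gamma=M\cap\kappa_e\Big(\prod_i\alpha_{w_i}[\tfrac16,\tfrac56]\Big).$$

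Every $x\in M$ lies in the cores of arbitrarily small boxes. This is the familiar one-third trick. The numbers $2^n(x_i+1)/3$ and $2^n(x_i+2)/3$ differ by $\pm1/3$ modulo $1$, so one of them is at distance at least $1/6$ from $\mathbb Z$.

To produce a bump of one sign in a box, the program must finish with the address on its stacks and with *exactly* zero fuel.

**Proposition 3.4 (Exact accounting).** *Let $\mathsf T$ be an oracle Turing machine that lists signed addresses $(\sigma,\gamma)$, $\sigma=\pm1$. One can construct a stack program, with terminal states labelled $(\sigma,e)$, such that for every oracle $\omega$:*

1. *The program is sound.*
2. *It reaches the terminal state $(\sigma,e)$ with contents $w_1,\dots,w_d$ if and only if $\mathsf T^\omega$ lists $(\sigma,e,w_1,\dots,w_d)$.*
3. *At termination every fuel is zero, and every queried stack has been refuelled since its last query.*

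*Proof.* **Step 1: Normal form.** We may assume that $\mathsf T$ runs forever on a single one-way tape, starts at cell $1$, and sees $\omega_j$ as a read-only bit in cell $j$. To list an address, it enters a *reporting* state labelled $(\sigma,e)$. At that moment a dedicated track contains one separator $\#$. The bits of $w_1$ lie to its right, and the bits of $w_2,\dots,w_d$, tagged by their indices, lie to its left. Each word is read outward from $\#$, and the track is otherwise blank.

Choose $\ell$ large enough to encode by letters the tape cells (with head and state marks), a bottom marker $\bot$, and a *tick*.

One step of $\mathsf T$ can be performed by two finite-state, letter-to-letter sweeps. A left-to-right sweep applies the transition and completes a right move of the head. A right-to-left sweep completes a left move, clears the oracle bits, and records in the finite control whether the new state is reporting, and with which label.

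Unless stated otherwise, each instruction below costs $1$ on every stack. Idle stacks perform the move with $u$ and $v$ empty.

**Step 2: The transfer routine.** Suppose a source stack holds $n$ cells followed by $\bot$, and the target stack begins with a letter other than a tick. For each cell in turn, do the following.

1. Pop the cell into the finite control and rewrite it as the sweep requires.
2. Move the ticks on top of the target to the source, one per instruction.
3. On seeing a letter other than a tick on the target, push there the rewritten cell and then one tick.
4. Move the ticks back, one per instruction, pushing two for each one popped.

Finally, pop $\bot$ from the source.

By induction, the target carries $2^j-1$ ticks after cell $j$, and that cell takes $2+2(2^{j-1}-1)=2^j$ instructions. Put $L=2^n-1$. The whole routine takes $2L+1$ instructions. It empties the source, and leaves on the target the rewritten cells in reverse order, beneath exactly $L$ ticks.

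**Step 3: One round.** Round $n=2,3,\dots$ simulates step $n-1$ of $\mathsf T$, which involves only the first $n$ cells. At its start, stack 1 holds those cells, then $\bot$, then the bit $0$. All oracle bits are zero, and the other stacks are empty. The round has four phases.

1. In one instruction, query stack 1 and push $\bot$ on stack 2. Then transfer from stack 1 to stack 2, performing the left-to-right sweep.
2. Pop the $L$ ticks from stack 2, refuelling the empty stack 1 by $7$ each time. On seeing a cell, use one more instruction to refuel stack 1 by $8$ and write on it a blank cell, $\bot$, and the bit $0$.
3. Transfer from stack 2 to stack 1, performing the right-to-left sweep.
4. Pop the $L$ ticks from stack 1, refuelling the empty stack 2 by $15$ each time. On seeing a cell, use one more instruction to refuel stack 2 by $16$.

Stacks $3,\dots,d$ remain empty and copy the fuel of stack 1, using empty moves and refuellings. The fuels evolve as follows.

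| Moment | $F_1-2n$ | $F_2-2n$ |
|---|---|---|
| start of round | $2L$ | $10L+9$ |
| after phase 1 | $-2$ | $8L+7$ |
| after phase 2 | $7L+6$ | $7L+6$ |
| after phase 3 | $5L+5$ | $5L+5$ |
| after phase 4 | $4L+4$ | $20L+21$ |

The fuels in the last row are those of the first row with $(n,L)$ replaced by $(n+1,2L+1)$. We start the program at $n=2$ with the fuels of the first row, so the table holds in every round. Each fuel is monotone within each phase, so none becomes negative.

**Step 4: Unloading an address.** When a reporting state has been recorded, give the last instruction of phase 3 a second copy, which starts a side branch. There every stack has fuel $5L+2n+5$, and only stack 1 is nonempty. The branch proceeds as follows, with each stated cost charged to all stacks.

1. Pop the ticks, at cost $5$ each.
2. Pop the cells to the left of $\#$, at cost $2$ each. A cell carrying a bit of $w_i$ pushes that single bit on stack $i$.
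3. Pop the cell containing $\#$ and push $\bot$ on stack 2, at cost $2$.
4. Move the remaining cells to stack 2, at cost $1$ each.
5. Pop $\bot$ and then the bit $0$ from stack 1, at cost $1$ each.
6. Pop the cells from stack 2, at cost $1$ each. A cell carrying a bit of $w_1$ pushes that bit on stack 1.
7. Pop $\bot$ from stack 2, at cost $3$, and enter the terminal state $(\sigma,e)$.

Each word is pushed last bit first, so stack $i$ ends with content $w_i$. Each cell costs $2$ in total. The branch therefore spends exactly $5L+2n+5$.

In every routine, alternatives are selected by inspecting a stack that begins with a letter, so all unintended instructions are blocked. Only empty stacks are refuelled, and the query is applied to a stack of the required form. This proves soundness. The only query of a round occurs in phase 1, and phase 2 refuels that stack before any side branch begins. ∎

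**Proposition 3.5 (Placing bumps).** *Given $\mathsf T$ and a closed rational cube $Q_0\subset M$, one can construct rational $C^k$ splines $h(x)$ and $K(\theta,x,y)$, with $K=0$ for $y\notin Q_0$, that have the following property.*

*Suppose all boxes listed by $\mathsf T^\omega$ miss $Q_0$, and set $\theta=\theta(\omega)$. On $M\setminus Q_0$, each $K^nh$ is a finite sum of terms $\sigma\beta$, each belonging to a listed pair $(\sigma,\gamma)$. Here $\beta\ge0$ vanishes outside $\operatorname{Box}\gamma$ and is positive on $\operatorname{Core}\gamma$. Every listed pair contributes for some $n$.*

*Proof.* Give each nonterminal state $q$ a rational homothety $\kappa_q$, so that the cubes $\kappa_q([-1,2]^d)$ are disjoint and lie in $Q_0$, and put $\sigma_q=1$. For a terminal state $q=(\sigma,e)$, put $\kappa_q=\kappa_e$ and $\sigma_q=\sigma$.

A *packet* for a configuration with state $q$, contents $w_i$ and fuels $F_i$ is a function on $M$ of the form
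$$x\longmapsto\sigma_q\prod_{i=1}^d(g_i)_{w_i}\big((\kappa_q^{-1}x)_i\big),$$
where $g_i$ is a profile with fuel $F_i$. Let $h$ be a packet for the initial configuration, with wide rational $C^k$ spline profiles.

To an instruction from $q$ to $q'$, whose operations have kernels $R_1,\dots,R_d$, assign the kernel
$$\frac{\sigma_{q'}}{|\det\kappa_q|}\prod_{i=1}^dR_i\big(\theta,(\kappa_{q'}^{-1}x)_i,(\kappa_q^{-1}y)_i\big).$$
Let $K$ be the sum of these kernels.

Each summand kills the packets of other nonterminal states, because the cubes are disjoint. It kills the packets of reached terminal configurations, because their boxes miss $Q_0$. By Lemma 3.3 and soundness, it sends a packet of a reached configuration in state $q$ to zero if the instruction is blocked, and otherwise to a packet of the successor.

Hence $K^nh$ is a sum of packets, one for each node at depth $n$ of the computation tree. The nonterminal packets are supported in $Q_0$. The terminal ones have wide profiles with fuel zero, by Proposition 3.4(3). These are the required terms. ∎

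### 3.3 From Neumann Series to Eigenfunctions

The kernel $K$ is signed and not symmetric. We symmetrize it by passing to the normal equations of a linear system, which Lemma 2.2 allows us to do within splines. For a nonzero continuous $\phi_0$ of mean zero, put
$$\Lambda(\phi_0)=\frac{\|\phi_0\|^2}{\max\phi_0\cdot\max(-\phi_0)}.$$
Since $\int(\max\phi_0-\phi_0)(\phi_0-\min\phi_0)\ge0$, we have $\Lambda\le1$.

**Lemma 3.6 (Reversible embedding).** *Let $Q_0\subsetneq Q\subset M$ be closed rational cubes. Let $\chi,\chi'$ be rational $C^k$ splines of integral $1$, with disjoint supports in $Q\setminus Q_0$. Let $K,h,\phi_0$ be $C^k$ splines such that $K(x,y)=0$ for $y\notin Q_0$, and $\phi_0$ is nonzero, has mean zero, and is constant on $Q$. Let $0<\lambda<\Lambda(\phi_0)$.*

*For all small $\delta>0$, formula (2) below defines a spline machine of type $(\lambda,\varepsilon)$. If every $K^nh$ vanishes on $Q\setminus Q_0$, its second eigenfunction is proportional to*
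$$\phi=\phi_0+f-\Big(\int f\Big)\chi,\qquad f=\sum_{n\ge0}\delta^{n+1}K^nh.\tag{1}$$

*Proof.* **Step 1: The kernel.** Define
$$A=\delta\,(I-\chi\otimes1)\,K\,(I-1\otimes\chi'),\qquad \psi=\phi_0+\delta\Big(h-\Big(\int h\Big)\chi\Big).$$
The operator $A$ kills every function that is constant on $Q$, in particular $1$ and $\phi_0$. The function $\psi$ and all functions in the range of $A$ have mean zero. Put $E=1\otimes1$, $\Gamma=\psi\otimes\psi/\|\psi\|^2$ and $\Pi=I-E-\Gamma$. Thus $\Pi$ is the orthogonal projection onto $\{1,\psi\}^\perp$. Set
$$S=\Gamma+A^*\Pi+\Pi A-A^*\Pi A,\qquad P=E+\lambda S.\tag{2}$$
After expansion, every term is a composition of $C^k$ spline kernels. So $P$ has a symmetric $C^k$ spline kernel $p$.

**Step 2: Two exact eigenfunctions.** Formula (2) can be rewritten as
$$S=I-E-(I-A)^*\,\Pi\,(I-A).$$
Hence $S1=0$ and $P1=1$. For small $\delta$, let $\phi=(I-A)^{-1}\psi$. This function is nonzero, has mean zero, and satisfies $\Pi(I-A)\phi=0$. Therefore $S\phi=\phi$ and $P\phi=\lambda\phi$.

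**Step 3: Gap and positivity.** The kernel of $S-\Gamma$ is uniformly $O(\delta)$. For small $\delta$, the self-adjoint operator $S$ is thus within $\varepsilon$ of an operator of rank one. So at most one of its eigenvalues, counted with multiplicity, exceeds $\varepsilon$ in modulus.

As $\delta\to0$, the kernel $p$ tends uniformly to $1+\lambda\,\phi_0\otimes\phi_0/\|\phi_0\|^2$, whose minimum is $1-\lambda/\Lambda(\phi_0)>0$. Hence $p$ is a spline machine of type $(\lambda,\varepsilon)$.

**Step 4: The series.** Put $u_n=K^nh-(\int K^nh)\chi$. Under the last hypothesis, $\int u_n\chi'=0$. Also $K\chi=0$. Hence $Au_n=\delta u_{n+1}$. Since $\psi=\phi_0+\delta u_0$ and $A\phi_0=0$, the Neumann series for $(I-A)^{-1}\psi$ is (1). ∎

**Remark 3.7 (Uniformity).** The threshold for $\delta$ depends only on upper bounds for the supremum norms of the data, and on positive lower bounds for $\varepsilon$, $\|\phi_0\|$ and $1-\lambda/\Lambda(\phi_0)$. It can be computed from such bounds. Rational data, with rational $\lambda$ and $\delta$, give a rational $p$ effectively. If $K$ is a spline in $(\theta,x,y)$, then so is $p$, because $\psi$ does not involve $K$.

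*Proof of Theorem 3.1.* **Step 0: Common construction.** Choose nonzero cutoffs $\rho_U,\rho_V$ supported in $U,V$, with $\rho_U=1$ on a closed rational cube $Q$. Choose a smaller rational cube $Q_0\subset Q$. We say that the cutoffs *exhaust* $U,V$ when the measures of $U\setminus\{\rho_U=1\}$ and $V\setminus\{\rho_V=1\}$ tend to zero.

Call $(\sigma,\gamma)$ *admissible* if $\sigma=1$ and $\operatorname{Box}\gamma\subset U\setminus Q$, or if $\sigma=-1$ and $\operatorname{Box}\gamma\subset V$. The admissible cores of the two signs cover $U\setminus Q$ and $V$ respectively.

Enumerate the signed addresses. Let $\mathsf T$ list the $j$th one exactly when $\omega_j=1$, and let $\omega$ mark the admissible ones. Take $K,h$ from Proposition 3.5. Every $K^nh$ vanishes on $Q\setminus Q_0$, so Lemma 3.6 applies to any suitable $\phi_0$. Bumps of opposite signs never overlap. Thus the function (1) satisfies $\|\phi-\phi_0\|_\infty=O(\delta)$ and
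$$\phi>\phi_0\ \text{ on }U\setminus Q,\qquad \phi<\phi_0\ \text{ on }V,\qquad \phi=\phi_0\ \text{ on }Z.\tag{3}$$

**Step 1: Part (i).** Take $\phi_0=\rho_U/\int\rho_U-\rho_V/\int\rho_V$. As the cutoffs exhaust $U,V$,
$$\Lambda(\phi_0)\longrightarrow\big(|U|^{-1}+|V|^{-1}\big)|U||V|=1-|Z|.$$
So we may arrange $\lambda<\Lambda(\phi_0)$. On $Q$, the function $\phi_0$ is a positive constant, so $\phi>0$ there for small $\delta$. Elsewhere (3) gives the required signs.

**Step 2: Part (ii).** Here we must make $\|\phi\|=1$ exactly. Choose the cutoffs with $\int\rho_V^2>1/2$. For $a\ge0$ put
$$b=\frac{1+a\int\rho_U}{\int\rho_V},\qquad \phi_0^a=1+a\rho_U-b\rho_V.$$
This function has mean zero, and
$$\|\phi_0^a\|^2=a^2\!\int\rho_U^2+b^2\!\int\rho_V^2-1$$
is strictly increasing in $a$. At $a=0$ we have $b<2$, and the expression is at most $1/\int\rho_V-1<1$. When $b$ reaches $2$, it exceeds $1$. So it equals $1$ at some $a_*>0$ for which $b<2$, and consequently $a_*\le1/\int\rho_U$.

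At $a=a_*$, the function $\phi_0^a$ takes values in $[1-b,1+a]$, so
$$\frac1{\Lambda(\phi_0^a)}\le(1+a)(b-1)=1+\int(1+a-\phi_0^a)(\phi_0^a+b-1).$$
The integrand vanishes where either cutoff equals $1$. It equals $ab$ on $Z$, and it is at most $(a+b)^2$ elsewhere. As the cutoffs exhaust $U,V$, the upper limit of the right side is at most $1+2|Z|/|U|$. We may therefore fix cutoffs with $\lambda<\Lambda(\phi_0^{a_*})$.

Choose a compact interval around $a_*$ on which $a>0$, $b<2$ and $\lambda<\Lambda(\phi_0^a)$. One threshold for $\delta$ works on the whole interval. The correction $\phi-\phi_0^a$ is $O(\delta)$ and does not depend on $a$. So for small $\delta$, the intermediate value theorem gives an $a$ in the interval with $\|\phi\|=1$. Then $\phi_2=\phi$.

By (3), and since $\phi=1+a+O(\delta)$ on $Q$, we have $\phi>1$ on $U$ and $\phi=1$ on $Z$. On $V$ we have $1>\phi\ge1-b-O(\delta)>-1$. This proves (ii).

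**Step 3: Part (iii).** If $U,V$ are effectively open, compactness of the boxes makes the admissible pairs computably enumerable. Let $\mathsf T$ list them without using its oracle, and take $\theta=0$ and $\delta$ rational. Step 1 then gives a rational machine.

Conversely, let the machine be rational. Choose a rational polynomial $g$ of mean zero with $c=\int g\phi_2>0$. The functions $g_n=\lambda^{-n}P^ng$ form a computable sequence of continuous rational splines. Since $P$ maps $L^2(M)$ boundedly into $C(M)$, there are rational $C>0$ and $\varepsilon'\in(0,1)$ with $\|g_n-c\phi_2\|_\infty\le C\varepsilon'^{\,n}$. Thus
$$\mathcal S_\pm=\bigcup_n\{\pm g_n>C\varepsilon'^{\,n}\}.$$
Tarski's decision procedure enumerates the rational boxes contained in each set on the right.

**Step 4: Part (iv).** Fix cutoffs supported in $C_+$ and $C_-$, take $\phi_0$ as in Step 1, and fix a rational $\lambda\in(0,\Lambda(\phi_0))$. In Step 0, only $\omega$ now depends on $U,V$. The kernel $K$ is bounded uniformly in $\theta\in[0,1]$, so one rational $\delta$ works for all $\theta$. Remark 3.7 gives the required spline $p(\theta,x,y)$. ∎

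### 3.4 Lower Bounds on Tameness

One might try to weaken the SCT by ignoring null sets, or by asking only that simple classifiers approximate the basins at some rate. Both weakenings fail.

**Corollary 3.8 (No exact or quantitative tameness).** *Let $d\ge2$ and $\lambda\in(0,1)$, and let $\eta_n>0$ tend to zero. There is a spline machine of type $(\lambda,\varepsilon)$ for which the following hold under every rule for breaking ties.*

1. *The boundary of $\mathcal B_2$ has positive measure.*
2. *The structure $(\mathbb R,+,\times,\mathcal B_2)$ defines $\mathbb Z$.*
3. *For all large $n$, every measurable set $Y$ that meets each line parallel to the first axis in at most $n$ intervals satisfies $|Y\triangle\mathcal B_2|\ge\eta_n$.*

*In particular, $\mathcal B_2$ does not agree almost everywhere with any set definable in any o-minimal expansion of the real field.*

*Proof.* Reserve three small disjoint closed rational cubes in $\{x_1>1/4\}$, of total volume less than $1/4$. Outside them, let $U$ be $\{x_1<1/4\}$ and $V$ be $\{x_1>1/4\}$. Inside each cube use coordinates $t\in(0,1)^d$.

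In the first cube, take a Cantor set of small positive measure in the variable $t_1$. Assign its gaps to $U$ or $V$ according to the parity of their generation. Then $\overline U\cap\overline V$ has positive measure, and it lies in $\partial\mathcal B_2$.

In the second cube, assign the slab $1/(j+1)<t_1<1/j$ according to the parity of $j$. The boundary of $\mathcal B_2$ along a segment parallel to the first axis then defines $\{1/j:j\ge2\}$, and hence $\mathbb Z$.

Let the third cube have volume $v$. Choose increasing integers $N_j$ such that $\eta_n\le v2^{-j-3}$ whenever $4n>N_j$. For $j\ge1$, cut the slab $2^{-j}<t_2<2^{1-j}$ into $2N_j$ equal open stripes in the variable $t_1$, and assign them alternately to $U$ and $V$.

Given $n$ with $4n>N_1$, let $j$ be least with $N_j\ge4n$. On a line through slab $j$, the trace of $Y$ has at most $2n$ endpoints. So at least half of the $N_j$ consecutive pairs of stripes lie wholly inside or wholly outside $Y$ along that line. One stripe in each such pair is misclassified. The total error is at least $v2^{-j-2}$, which is at least $\eta_n$ because $4n>N_{j-1}$.

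Only the Cantor set contributes to $|Z|$, so we can arrange $\lambda<|U|/(|U|+2|Z|)$ and apply Theorem 3.1(ii). The last assertion follows from (3) and uniform finiteness: the one-dimensional fibres of a definable set have a bounded number of components [3, Chapter 3]. ∎

By Lemma 2.5, this refutes the null-boundary, definability and equivalence assertions of [1, Theorem 3.2] at the rank selected by the gap. It also refutes [1, Lemma 3.9].

**Corollary 3.9 (No effective bounds).** *Fix $d\ge2$. For some rational $\lambda>0$, the following hold for rational spline machines of type $(\lambda,\varepsilon)$.*

1. *No algorithm distinguishes machines whose sign basins are semialgebraic from machines that have a sign basin with infinitely many components.*
2. *Among machines with semialgebraic sign basins, no total computable function of the description length bounds the number of components.*
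3. *Some machine has a sign basin of noncomputable volume.*

*Proof.* Fix open rational cubes $V,U_0,W_1,W_2,\dots$ with disjoint closures, where $W_j$ is computable from $j$ and has side proportional to $2^{-j}$. Fix cutoffs in $U_0$ and $V$, and a rational $\lambda<\Lambda(\phi_0)$. The construction in Theorem 3.1(iii) is then effective in a program enumerating $U\supseteq U_0$.

Given a Turing machine, let $U$ consist of $U_0$ and those $W_j$ for which it is still running after $j$ steps. If it halts, $U$ is semialgebraic, and its number of components bounds the running time. Otherwise $U$ has infinitely many components. A failure of (1) or (2) would therefore solve the halting problem.

For (3), include $W_j$ exactly when the $j$th Turing machine halts. ∎

## 4. Sharpness

We now examine the restrictions on volume, smoothness and dimension.

**Remark 4.1 (The volume threshold).** The constant $1/2$ in Theorem 3.1(ii) cannot be lowered. Suppose $V=\mathcal B_1^\circ$ has connected complement. After a change of sign, $\phi_2\ge1$ on $M\setminus V$, while $\phi_2>-1$ on $V$. Since $\int\phi_2=0$, this forces $|V|>1/2$.

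**Remark 4.2 (Finite smoothness).** The theorem holds for every finite $k$, and it fails for $k=\infty$. A $C^\infty$ spline on a cube is a single polynomial, because adjacent pieces have the same Taylor series along their common face.

More generally, suppose $p$ is real-analytic near $M\times M$. The identity $\phi_j=\lambda_j^{-1}\int p(\cdot,y)\phi_j(y)\,dy$ extends each eigenfunction with $\lambda_j\ne0$ analytically to a neighbourhood of $M$. Restrictions to $M$ of such functions are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ [4]. This standard observation gives a correct version of the definability claim, for analytic densities.

We do not know whether universality holds on the interval. Tameness fails there too.

**Proposition 4.3 (Dimension one).** *For $d=1$ and every $\lambda\in(0,1)$, some spline machine of type $(\lambda,\varepsilon)$ has both strict spectral basins meeting every interval $(0,\eta)$. Hence $\mathcal B_2$ is not a finite union of intervals, even up to a null set.*

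*Proof.* Let $c>0$ be a small rational, and put $m=k+1$, $Q=[0,8c]$ and $Q_0=[0,4c]$. Let $\xi$ be a cutoff equal to $1$ on $[0,2c]$ and supported in $Q_0$. Set
$$h(x)=\big((x-c)(2c-x)\big)_+^m,\qquad K(x,y)=-(y-2x)_+^m(3x-y)_+^m\,\xi(y).$$
All $K^nh$ are supported in $[0,2c]$, so Lemma 3.6 applies.

Repeat the normalization in Step 2 of the proof of Theorem 3.1, with cutoffs supported in $(8c,1/4)$ and $(1/4,1]$. Now $\phi_0^a=1$ on $Q$, and the given $\lambda$ is allowed when $c$ is small. We obtain a machine with $\phi_2=1+f$ on $Q_0$, where $f=\delta h+\delta Kf$ and $|f|<1$. It remains to show that $f$ takes both signs in every $(0,\eta)$.

For $x\le c$,
$$f(x)=-\delta\int_{2x}^{3x}(y-2x)^m(3x-y)^mf(y)\,dy.$$
Suppose $f\ge0$ or $f\le0$ on $(0,\eta)$, with $\eta\le c$. The equation then forces $f=0$ on $(0,\eta/3)$. Since $f\not\equiv0$, the point $x_0=\min\operatorname{supp}f$ lies in $(0,2c)$. For $x_0/3<x<x_0/2$, we get
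$$\int_{x_0}^{3x}(y-2x)^m(3x-y)^mf(y)\,dy=0.$$
Differentiating $m+1$ times in $x$ gives
$$3^{m+1}m!\,x^mf(3x)+\int_{x_0}^{3x}\pi(x,y)f(y)\,dy=0$$
for a polynomial $\pi$. By Grönwall's inequality, $f$ vanishes on a right neighbourhood of $x_0$. This contradicts the definition of $x_0$. ∎

## 5. Related Work

### 5.1 Prescribed Nodal Sets

The closest results in form concern differential and fractional operators. Enciso and Peralta-Salas [5] realize a separating closed hypersurface as the nodal set of a first nontrivial Laplace eigenfunction, by choosing the metric. Accornero and Enciso [6] obtain arbitrarily many nodal domains for the second eigenfunction of the restricted fractional Laplacian, by choosing a planar domain.

Those operators are more rigid than ours, and Theorem 3.1 does not imply these results. Its distinguishing feature is that a kernel with finitely many coefficients realizes an arbitrary open pair. By part (iv), the size of the kernel need not grow with the complexity of the pair.

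### 5.2 Computation in Dynamical Systems

Storing stacks in the digits of planar coordinates is due to Moore [7]; see also Koiran, Cosnard and Garzon [8]. Siegelmann and Sontag [9] use a real coefficient as an oracle. Wolpert and MacLennan [10] show that a linear integro-differential system can compute universally, with its output read from the set where it is positive. We use all three ideas.

Graça and Zhong [11] construct noncomputable basins of attraction for deterministic systems, and theirs persist under perturbation. For noisy systems, known results mostly point the other way. Maass and Sontag [12] show that common forms of noise prevent analog networks from recognizing all regular languages. Braverman, Grigo and Rojas [13] show that noise restores the computability of invariant measures. Our rational machines agree with this, since their stationary law and second eigenfunction are computable. Corollary 3.9 shows that the conclusion does not extend to their sign basins.

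The combination of differencing, rescaling and integration in Lemma 3.3 is the mechanism behind B-splines and the functions of Fabius [14] and Rvachev [15]. To our knowledge, its use as renewable fuel, the exact accounting of Proposition 3.4, and Theorem 3.1 are new.

### 5.3 O-Minimality and Integration

Cluckers and Miller [16] prove that sums of products of globally subanalytic functions and their logarithms are stable under integration. Wang [17] uses this to build a Markov category of definable kernels. Such results control any fixed number of steps of a chain. Theorem 3.1 shows that closure under integration gives no such control of eigenfunctions, even when the iterates converge at an arbitrarily fast geometric rate.

## 6. Discussion

**What remains of the SCT.** Reversibility, positivity, a large gap, a semialgebraic density and any finite amount of smoothness do not together make the basins tame. They force the sign basins to be disjoint, nonempty and open, and nothing more. Analyticity of the density restores definability, as in Remark 4.2. So does a margin: by polynomial approximation, for each $\eta>0$ some semialgebraic set lies between $\{|\phi_2|>1+\eta\}$ and $\{|\phi_2|>1-\eta\}$.

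**Scope of the examples.** The fine structure of our basins is carried by very small amplitudes, and we do not claim that it survives perturbation or occurs in trained language models. The controls are continuously distributed, as in [1, Example 2.6]. The examples limit what can be deduced from the hypotheses of [1].

**Open questions.** Which open pairs are the sign basins of spline machines on the interval? Can the machine in Theorem 3.1(ii) be made rational for effectively open pairs? Our proof uses one real parameter to normalize $\phi_2$.

## Appendix A. Spline Machines as Continuous State Machines

A CSM on $M$ has an initial state, a finite vocabulary $\mathcal X$, a control set $\mathcal U\subseteq\mathsf{Dist}(\mathcal X)$, a decoder $O:M\to\mathsf{Dist}(\mathcal X)$, a possibly random policy $\Delta$ with values in $\mathcal U$, and a transition map $T:M\times\mathcal U\to M$. It moves from $s$ to $T(s,\Delta(O(s)))$.

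*Proof of Lemma 2.5.* Take $d+1$ tokens and $\mathcal U=\{u:u_i\le1/d\text{ for }i\le d\}$. Identify $\mathcal U$ with $M$ by $u\mapsto d\,(u_1,\dots,u_d)$. Let $O$ be the inverse of this identification, let $\Delta$ draw uniformly from $\mathcal U$, and choose any initial state.

To define $T$, we use Rosenblatt's transformation [18]. Let $p_i(s,y_1,\dots,y_i)$ be the marginal of $p(s,\cdot)$ on the first $i$ coordinates, with $p_0=1$, and put
$$H_i(s,y)=\frac{\int_0^{y_i}p_i(s,y_1,\dots,y_{i-1},t)\,dt}{p_{i-1}(s,y_1,\dots,y_{i-1})}.$$
The map $H$ is $C^k$, and it is semialgebraic by Lemma 2.2. For each $s$, it is a bijection of $M$ that carries $p(s,y)\,dy$ to Lebesgue measure. Its Jacobian in $y$ is triangular with positive diagonal.

Let $T(s,\cdot)$ be the inverse of $H(s,\cdot)$. Then $T$ is semialgebraic and jointly $C^k$, and it induces the kernel $p$. Since $M$ is compact and convex, (A1)–(A3) follow.

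Symmetry of $p$ makes Lebesgue measure stationary. The bound $\min p>0$ is a Doeblin minorization, which gives geometric ergodicity and (A4). Finally, $p$ is continuous and semialgebraic, so the density is definable and $P$ is Feller and Hilbert–Schmidt. This gives (A5) and the remaining hypotheses. ∎
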